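# How Accurate Is Too Accurate? A Sharp Threshold for Max Discovery with the Crowd

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two problems posed by Guo, Parameswaran and Garcia-Molina: naming the most likely maximum from noisy pairwise votes, and choosing b more votes. Suppose each object takes part in at most Δ ≥ 3 votes that lie on cycles of the undirected comparison graph, with no limit on its other votes. For a fixed, known, rational worker accuracy p < 1, we show that the worst-case complexity of both problems changes at

p_Δ = Δ² / (Δ² + (Δ−2)²).

Below p_Δ, both have randomized polynomial-time approximation schemes (for fixed b). Above p_Δ, the trivial guarantees are essentially the best possible unless NP = RP. No efficient algorithm always names an almost certain winner among n objects with probability n^(−1+ε), and none chooses b votes to within a factor (2p)^b − ε of the optimum. These lower bounds hold even when a single ranking agrees with every vote. The case p = p_Δ remains open.

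## 1. INTRODUCTION

Suppose a database must pick the best of n photographs. It shows pairs to workers, each of whom picks the better photograph with probability p. Some requests are never answered, so the system is left with an irregular collection of votes. Guo, Parameswaran and Garcia-Molina [10] isolated two questions about this situation:

- *Judgment Problem*: which object is most likely to be the maximum?
- *Next Votes Problem*: which b further comparisons most improve the chance of naming it?

They gave Maximum Likelihood (ML) formulations of both, proved them NP-hard, and turned to heuristics. They expected the gap between the heuristics and ML to be expensive to close.

Their theorems do not say how much of the gap must remain. The NP-hardness proofs concern exact optimization. They let the error rate shrink with n, to below 1/n! for Judgment, and they draw their difficulty from contradictory votes. One might hope that approximation becomes easy when the accuracy is fixed, or when there are no contradictions.

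We determine when approximation is possible in terms of the *load* Δ, the largest number of votes at one object that lie on cycles of the comparison graph. We prove the following for fixed rational p ∈ (1/2, 1) and fixed Δ ≥ 3.

- If p < p_Δ, the ML probabilities can be approximated to any relative error in randomized polynomial time. So can the best b next votes, for fixed b (Theorems 1 and 4).
- If p > p_Δ and NP ≠ RP, no efficient algorithm for Judgment improves on a uniformly random guess by a factor n^ε in the worst case. This holds even if the votes contain no contradiction and ML is almost certain (Theorem 2).
- Under the same two assumptions, and again without contradictions, the best approximation ratio for Next Votes is (2p)^b for each fixed b. Any choice of votes achieves this ratio (Theorem 5).
- Unconditionally, the four vote selection heuristics of [10], run on exact ML scores, can lose a factor (2p)^b/(2b+2) on a tree (Theorem 6).

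For example, p₃ = 0.9 and p₄ = 0.8. At the accuracies 0.55, 0.75 and 0.95 used in the experiments of [10], hardness begins at loads 21, 5 and 3.

At p = 1, Judgment reduces to counting linear extensions, which can be done approximately in polynomial time [6]. So as workers improve, judging contradiction-free votes is first easy, then hard, and then easy again.

Our lower bounds concern worst-case vote matrices. Those in Theorems 2 and 5 use repeated votes, and objects with many votes off cycles. If *all* votes at an object are counted, we locate the threshold for approximating the ML probabilities only up to a constant factor (Theorem 3).

## 2. JUDGMENT PROBLEM

### 2.1 Problem Setup

**Objects and Votes:** We use the model of [10]. The true ranking of the n objects is uniformly random, and each vote is independently correct with probability p. Entry w_ij of the vote matrix W counts the votes in which j *beats* i. The input lists the objects and the votes one by one. Put λ = p/(1−p) and g = λ − 1.

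We generate the ranking from independent uniform qualities x₁, …, x_n ∈ [0,1]. Their posterior density is L_W/Z(W), where

L_W(x) = ∏_{i,j} λ^(w_ij · 1[x_j > x_i]),  Z(W) = ∫ L_W(x) dx.

Probabilities about the qualities refer to this posterior unless stated otherwise. The *score* s(i) is the probability that i is the maximum.

> PROBLEM 1 (JUDGMENT). *Given W and p, find an object of largest score.*

**Load:** Opposite votes on a pair cancel in the posterior, so we remove them. The *comparison graph* has an undirected edge e for each pair with m_e ≥ 1 remaining votes. The *load* of W is the maximum, over objects i, of the sum of m_e over edges at i that lie on a cycle. Bridges do not count. We call W *consistent* if some ranking agrees with all its votes.

**Scores as Densities:** Let W − i be W with object i deleted, and let wins(i) count the votes that i won. Under the prior, the event that i is the maximum has probability 1/n and is independent of the order of the others. Hence

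s(i) = λ^wins(i) · Z(W−i) / (n Z(W)).  (1)

More generally, let E be an event about the order of the other objects, and let f_i(·; E) be the posterior density of x_i restricted to E. The same argument gives

P(i is the maximum, and E) = f_i(1; E)/n.  (2)

### 2.2 Maximum Likelihood Below the Threshold

Let τ = tanh((ln λ)/4) = (√λ−1)/(√λ+1). For Δ ≥ 3,

p < p_Δ ⇔ √λ < Δ/(Δ−2) ⇔ (Δ−1)τ < 1.

An *FPRAS* returns a value within a factor 1 ± ε of its target, with probability at least 2/3, in time polynomial in the input size and 1/ε. Taking medians makes the failure probability exponentially small.

**Discretization:** Let Z_q(W) be the average of L_W(y) over y ∈ {1,…,q}^n, so that a tie satisfies no vote. Draw x uniformly and set y_i = ⌈qx_i⌉. Then L_W(y) ≤ L_W(x), with equality when y has no ties. That event has probability at least 1 − n²/q and, by symmetry, is independent of the order of x. Therefore

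(1 − n²/q) Z(W) ≤ Z_q(W) ≤ Z(W).  (3)

A *system* gives y the weight L_W(y) ∏_v h_v(y_v), where each *field* h_v is nonnegative and not identically zero. Fixing the value of an object is a change of its field. Let M_v(α) > 0 be the total weight with y_v = α and with h_v omitted. For a positive function f, write osc f = max ln f − min ln f.

LEMMA 1 (INFLUENCE). *Suppose two systems differ only in the field at u. For v ≠ u, their functions M_v and M′_v satisfy*

osc(M_v/M′_v) ≤ ((ln λ)/τ) · Σ_P ∏_{e∈P} m_e τ,

*where P ranges over the simple paths from v to u.*

PROOF. We use induction on the number of objects. If v is isolated, both sides are zero. Otherwise let v₁, …, v_d be its neighbors, and let A_i(y_v, y_{v_i}) be the factor of L_W for the edge e_i = {v, v_i}.

Fix values α and α′. Switching these edges from α′ to α one at a time gives M_v(α)/M_v(α′) = ∏ r_i, where

r_i = Σ_β A_i(α,β) ν_i(β) / Σ_β A_i(α′,β) ν_i(β).

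Here ν_i is the marginal of v_i in a system on W − v. In that system the field of v_j is multiplied by A_j(α,·) for j < i, and by A_j(α′,·) for j > i. Define r′_i in the same way. The two smaller systems again differ only at u.

Let Λ = λ^m, where m = m_{e_i}. The ratio A_i(α,·)/A_i(α′,·) takes values only in {1, Λ}, or only in {1, 1/Λ}. So r_i or its reciprocal equals (1+Λω)/(1+ω). Here ω is the odds of a fixed set of values under ν_i reweighted by a fixed positive function.

If v_i = u, this gives |ln r_i − ln r′_i| ≤ m ln λ, which is the term for the one-edge path.

If v_i ≠ u, the two marginals have the same support. Either ω = ω′ ∈ {0, ∞}, or |ln ω − ln ω′| is at most osc(M_{v_i}/M′_{v_i}) in the smaller systems. The derivative of ln((1+Λω)/(1+ω)) with respect to ln ω is nonnegative and peaks at ω = Λ^(−1/2). Its value there is tanh(m(ln λ)/4) ≤ mτ. By induction, |ln r_i − ln r′_i| is at most the sum of the terms for paths starting with e_i.

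Summing over i and maximizing over α and α′ proves the lemma. □

**Sampling:** We use the following result of Feng, Guo, Yin and Zhang [7, Corollary 1.4]. Let μ be a distribution on {1,…,q}^n. Fix any k ≤ n−2 variables to feasible values. For distinct free u and v, let Ψ(u,v) be the largest total variation distance between the marginals of v under two feasible values of u. Suppose that always Σ_u Ψ(u,v) ≤ min{C, ρ(n−k−1)}, with ρ < 1. Then the chain that resamples one random variable at a time is within ε of μ after

n^(1+2C) (1−ρ)^(−2−2C) ln(1/(ε μ_min))

steps, where μ_min is the least positive probability.

THEOREM 1 (APPROXIMATING THE SCORES). *Fix Δ and rational p with (Δ−1)τ < 1. On vote matrices of load at most Δ, the scores have an FPRAS. In particular, an object whose score is at least 1−ε times the largest can be found in randomized polynomial time.*

PROOF. Deleting an object does not increase the load. By (1) and (3), it suffices to approximate the total weight of a system in time polynomial in its size, q and 1/ε.

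First suppose that every object has at most Δ votes in all. Over the paths of length r from v, the products ∏ m_e τ sum to at most Δτ((Δ−1)τ)^(r−1). The total variation distance between two marginals of v is at most osc(M_v/M′_v). Lemma 1 therefore allows

C = Δ ln λ / (1 − (Δ−1)τ).

Every conditional marginal of v is at least λ^(−Δ) times its normalized field, so we may take ρ = 1 − λ^(−Δ). Thus we can sample in polynomial time.

Now delete the edges one at a time, as in [11]. Each ratio of consecutive total weights is the expectation, in the smaller system, of a quantity in [1, λ^Δ]. We estimate it by sampling. With no edges left, the total weight is a product.

In general, removing the bridges leaves pieces of the kind just treated, arranged in a forest. Take a leaf piece, joined to the rest by a bridge from its object u to an object v. For each value α, estimate the piece's weight with y_u = α. Sum these estimates against the bridge's factor, multiply the resulting function into h_v, and delete the piece. Estimates within e^(±ε/n) change the total weight by at most that factor. There are at most n pieces, and the numbers need only polynomially many bits. □

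### 2.3 Computational Complexity

Above the threshold we make consistent votes behave like an antiferromagnetic Ising model. Trees of votes, which add no load, confine each object to two short intervals. A vote between two such objects then favors putting them in opposite intervals.

**Anchors and Windows:** Suppose a structure meets the rest of the graph only at v. Integrating out its other objects leaves a function of x_v, which we call its *factor*. Factors matter only up to a constant.

Consider an object whose quality has distribution function F in a separate structure. If v beats it once, the factor is 1 + gF(x_v). If v loses to it once, the factor is λ − gF(x_v).

Suppose v has factor φ from its attached structures and takes part in d other votes. Conditioning on the remaining objects and using (2) gives

n · s(v) ≤ λ^d φ(1) / ∫φ.  (4)

LEMMA 2 (ANCHORS). *Let 0 < δ ≤ min(ξ, 1−ξ). There is a star of poly(1/δ) single votes whose center has E|x − ξ| ≤ δ and has density at most 1 at x = 1.*

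PROOF. Choose a rational ξ′ within δ/2 of ξ, with denominator O(1/δ). Let the center beat r leaves and lose to r′ leaves, where

r/r′ = (1+gξ′)/(λ−gξ′)  and  κ := (r+r′)g²/λ² ≥ 24/δ³.

Its density f is proportional to e^ψ, with ψ(x) = r ln(1+gx) + r′ ln(λ−gx). We have ψ′(ξ′) = 0 and ψ″ ≤ −κ. Integration by parts gives

κ E(x−ξ′)² ≤ E[−(x−ξ′)ψ′(x)] ≤ 1.

Hence E|x−ξ| ≤ δ/2 + κ^(−1/2) ≤ δ. Since f decreases on [ξ′,1], we also have f(1)(δ/2)³/3 ≤ 1/κ, so f(1) ≤ 1. □

We call the center an *anchor at ξ*. Each anchor will take part in exactly one further vote. By (4), anchors and their leaves always have score at most λ/n.

LEMMA 3 (WINDOWS). *Let X ⊂ (0,1] be a union of a fixed number of disjoint closed intervals, whose endpoints other than 1 are bounded away from 0 and 1. For η ∈ (0,1), there is a tree of poly(1/η) votes attached at v whose factor φ satisfies ∫|φ − 1_X| ≤ η. Moreover, φ(1) = 1 if 1 ∈ X, and φ(1) ≤ η otherwise.*

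PROOF. Let k = ⌈log_λ(2/η)⌉. Place k anchors at each endpoint other than 1. Let v beat those at left endpoints and lose to those at right endpoints.

If the anchors were point masses, the factor would rise by λ^k on entering X and fall by λ^k on leaving it. Normalize it to be 1 on X and λ^(−k) ≤ η/2 elsewhere.

The actual factor is a product of O(k) functions with values in [1,λ]. Each is within gδ of its ideal version in L¹, and equals it at x = 1. The total L¹ error is at most δλ^O(k), which is below η/2 for some δ = 1/poly(1/η). □

We call the intervals of X the *windows* of v.

**The Source of Hardness:** For a multigraph G, let Y(G) = Σ_S λ^(cut(S)/2), summed over vertex sets S. This is the antiferromagnetic Ising partition function. Its non-uniqueness regime in degree Δ is √λ > Δ/(Δ−2), that is, p > p_Δ.

FACT (Sly and Sun [16, Theorem 2 and Lemma 4.3]). *Let Δ ≥ 3 and p_Δ < p < 1. From a Boolean formula of length at most ℓ, one can compute in time poly(ℓ) a multigraph G of maximum degree at most Δ and an integer 0 ≤ t ≤ poly(ℓ) such that Y(G) ≥ λ^t if the formula is satisfiable, and Y(G) ≤ 2^(−ℓ)λ^t if it is not.*

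This is the gap form of their reduction. They replace each vertex of a cubic graph by a gadget of constant size, which can be fixed in advance. Then ln Y determines the maximum cut to within any prescribed constant relative error. We compose this with the gap hardness of cubic MAX-CUT [1], and take disjoint copies to enlarge the gap.

We next turn a formula into a *trap*, which holds one object down exactly when the formula is unsatisfiable.

LEMMA 4 (TRAPS). *Let Δ ≥ 3 and p_Δ < p < 1. From a formula of length at most ℓ, one can build in time poly(ℓ) a consistent structure of load at most Δ, attached at an object c, whose factor Φ has these properties:*

*(a) Φ ≤ 2 on [0.6, 1], and |Φ − 1| ≤ 1/ℓ on [0.9, 1].*

*(b) If the formula is satisfiable, Φ ≤ 3 everywhere.*

*(c) If it is unsatisfiable, Φ ≥ 2^(ℓ−1) on [0.3, 0.4].*

*(d) Whatever else is attached at c, each object of the trap other than c has score at most λ/n.*

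PROOF. Take G and t from the Fact. Discard any loops and number the vertices 1, …, m.

*Step 1: one copy of G.* For weights h_v ≥ 1, define

Y(h) = Σ_S λ^(cut(S)/2) ∏_{v∉S} h_v.

Let d_v be the number of edges from v to larger vertices minus the number to smaller ones. Make v an object with two windows. The low window I_v starts at 0.1 + (v−1)/(10m), and the high window J_v starts at 0.7 + (v−1)/(10m). Their lengths are

|I_v| = λ^(−Δ/2)/(20m),  |J_v| = |I_v| λ^(−d_v/2)/h_v.

For each edge {u,v} with u < v, let u beat v once. These votes are acyclic.

Suppose first that the window factors are exact indicators, and let S be the set of high objects. The vote on u < v is satisfied exactly when u ∈ S and v ∉ S. So the number of satisfied votes is

cut(S)/2 + Σ_{v∈S} d_v/2.

The window lengths cancel the second term. Thus S has probability proportional to its term in Y(h).

Now replace the indicators by the factors of Lemma 3, one at a time. The votes from G at v contribute a number in [1, λ^Δ]. So each replacement changes the unnormalized density, in L¹, by at most ηλ^Δ/|I_v| times its mass. The actual law is therefore within O(m²η) of the ideal law in total variation.

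*Step 2: a telescoping product.* Choose an integer R = O(1 + log m) with (1+λ^(Δ/2−R))^m ≤ 2, and put k = Rm. Move from h⁰ ≡ 1 to h^k ≡ λ^R in k steps, where step i multiplies the weight of one vertex v_i by λ. Since cut(S) ≤ Δ|S|, we have λ^k ≤ Y(h^k) ≤ 2λ^k.

For each i, build a separate copy with weights h^(i−1), and let c beat its object v_i once. Let θ_i be the ideal probability that v_i is low in that copy alone. Then 1 + gθ_i = Y(h^i)/Y(h^(i−1)), and so

1/Y(G) ≤ λ^(−k) ∏(1+gθ_i) ≤ 2/Y(G).  (5)

Finally, let t anchors at 1/2 each beat c once. Write F_i for the distribution function of v_i in its copy, and F for that of an anchor. The normalized factor is

Φ(x) = λ^(−k) (λ − gF(x))^t ∏(1 + gF_i(x)).

*Step 3: the bounds.* Up to errors that we can make any inverse polynomial:

- F_i equals θ_i on [0.3, 0.6], and equals 1 on [0.9, 1];
- F equals 0 on [0, 0.4], and equals 1 on [0.6, 1].

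Make each error smaller than 1/(10gℓ(k+t)). Then (a) follows at once. By (5) and the monotonicity of F_i, we have Φ ≤ 3λ^t/Y(G) on [0, 0.6], and Φ ≥ λ^t/(2Y(G)) on [0.3, 0.4]. This gives (b) and (c).

For (d), anchors and leaves were treated above. For a vertex of a copy, (4) gives n·s(v) ≤ λ^(Δ+1)η/(|I_v|−η). This is at most 1 once η is a small enough multiple of 1/m.

All edges outside the copies of G are bridges. So the votes are consistent and the load is at most Δ. □

**From Shortlists to Satisfiability:** Both of our main reductions end with the following pruning argument.

LEMMA 5 (SHORTLISTS). *Let N = poly(ℓ) be even. Suppose a randomized polynomial-time procedure takes N formulas of length at most ℓ, exactly one of them satisfiable, and returns at most N/2 of them. If for large ℓ it keeps the satisfiable one with probability at least 1 − e^(−ℓ), then NP = RP.*

PROOF. By Valiant and Vazirani [17], it suffices to find the satisfying assignment of a formula that has exactly one. Maintain at most N/2 distinct prefixes of an assignment, one of them correct. Extend each by both values of the next variable, and substitute them into the formula. Pad the list with unsatisfiable formulas and apply the procedure. After at most ℓ rounds, test the survivors. The failure probability is at most ℓe^(−ℓ). □

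THEOREM 2 (HARDNESS OF JUDGMENT). *Fix Δ ≥ 3, rational p ∈ (p_Δ, 1) and ε ∈ (0, 1/2). Consider consistent matrices of load at most Δ in which one object has score at least 1−ε and every other has score at most (λ+15)/n. Unless NP = RP, no randomized polynomial-time algorithm names that object with probability at least n^(−1+ε) on all such matrices.*

PROOF. Let T = poly(ℓ) be an even bound on the number of objects in a trap, including c, with T ≥ ℓ. Set N = (ℓT)^⌈3/ε⌉ and n = ℓTN. Then n^(1−ε) ≤ N/ℓ⁴.

Take N formulas, exactly one of them satisfiable. Create *candidates* c₁, …, c_N, and attach the trap of the j-th formula at c_j. Add an object z and M ≥ n/2 further leaves, for n objects in all. Let K be least with Λ := λ^K ≥ n³. Let z beat each of these leaves K times, and let each candidate beat z K times. The new edges are bridges, so W is consistent and has load at most Δ.

*The position of z.* The density of y = x_z is

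f(y) ∝ (1+(Λ−1)y)^M ∏_j U_j(y),  where U_j(y) = ∫ Φ_j(x) Λ^(1[x>y]) dx.

Each U_j is nonincreasing and varies by a factor of at most Λ. For y < 0.9, y′ > 0.95 and large ℓ, we get f(y)/f(y′) ≤ Λ^N 0.96^M = e^(−Ω(n)). So y < 0.9 has exponentially small probability.

For y ≥ 0.95 and y′ ∈ [y − 1/M, y], we have f(y′) ≥ (1−2/M)^M f(y) ≥ f(y)/8. Integrating over y′ gives f(y) ≤ 8M. So y > 1 − n^(−2) has probability at most 8/n.

*The objects above z.* Condition on any y ∈ [0.9, 1 − n^(−2)]. Using Lemma 4(a)–(c):

- a leaf of z lies above y with probability at most 1/Λ;
- an unsatisfiable candidate lies above y with probability at most 4Λ2^(−ℓ);
- the satisfiable candidate lies below y with probability at most 3/(Λn^(−2)/2) ≤ 6/n.

So for large ℓ, with probability at least 1 − 15/n, the satisfiable candidate lies above z, all leaves of z, and all other candidates. By Lemma 4(d), each remaining object has score at most λ/n, and together they have at most λTN/n = λ/ℓ. Thus W meets the promise, and the satisfiable candidate is the winner.

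*The reduction.* Run the supposed algorithm ⌈ℓn^(1−ε)⌉ ≤ N/2 times, and keep the formulas whose candidates it names. The satisfiable one is missed with probability at most e^(−ℓ). Lemma 5 applies. □

**Counting All Votes:** Since τ < 2p−1, Theorem 1 covers matrices with at most 1/(2p−1) votes per object in all. This is the right order of magnitude. The next result allows contradictory votes.

THEOREM 3 (BOUNDED NUMBER OF VOTES). *There is an absolute constant C with the following property. For each rational p ∈ (1/2, 1), unless NP = RP, the scores have no FPRAS on matrices with at most C/(2p−1) votes per object.*

PROOF. By (1), an FPRAS for the scores gives one for Z(W), by deleting objects one at a time.

Take a cubic graph on m vertices with minimum vertex cover S. Following Karp [12], create nodes v₀ and v₁ and an arc v₀→v₁ for each vertex v. Create arcs u₁→v₀ and v₁→u₀ for each edge {u,v}. Each edge yields a directed 4-cycle. So in any ranking, the vertices owning the heads of the violated arcs form a cover, and at least |S| arcs are violated.

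Replace each node by k objects and each arc by all k² votes, won by the head. Each object now has 4k votes. Averaging over the choice of one object per node shows that every ranking violates at least k²|S| votes.

Conversely, place the objects in the four quarters of [0,1], in this order: v₁ for v ∈ S, then v₀ for v ∉ S, then v₁ for v ∉ S, then v₀ for v ∈ S. Only k²|S| votes are violated. Hence

4^(−2mk) ≤ Z(W) / λ^(k²(4m−|S|)) ≤ 1.

An estimate of Z(W) therefore gives |S| to within 2m(ln 4)/(k ln λ) + O(1). We have |S| ≥ m/2 and ln λ ≥ 2(2p−1). For k a large constant multiple of 1/(2p−1), this contradicts the APX-hardness of cubic vertex cover [1], unless NP = RP. □

## 3. NEXT VOTES PROBLEM

### 3.1 Maximum Likelihood Below the Threshold

For a multiset Q of b pairs, let a range over the 2^b sequences of answers, and put

val(Q) = Σ_a max_i P(i is the maximum, and the answers are a).

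This is the probability that ML is right once the answers arrive. It is the objective of [10], normalized.

> PROBLEM 2 (NEXT VOTES). *Given W, p and b, find Q of largest value.*

Given the qualities, each answer sequence has probability at most p^b. Therefore

max_i s(i) ≤ val(Q) ≤ (2p)^b max_i s(i),

and every Q is within a factor (2p)^b of the optimum.

THEOREM 4 (APPROXIMATING THE NEXT VOTES). *Fix b, Δ and rational p with (Δ−1)τ < 1. On matrices of load at most Δ, a multiset of value at least 1−ε times the optimum can be found in randomized time polynomial in the input size and 1/ε.*

PROOF. Let W′ be W together with the answers a. As in (1), the probability appearing in val(Q) is

(1−p)^b λ^wins′(i) · Z(W′−i) / (n Z(W)),

where wins′ counts wins in W′. To approximate Z(W′−i), use (3) and sum over the values of the at most 2b objects in Q. Once these values are fixed, the new votes contribute a constant. What remains is a system on W − i, which the proof of Theorem 1 handles. Do this for every i, a and Q. □

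### 3.2 Computational Complexity

To match the factor (2p)^b, we need b comparisons that spell out the winner's name among 2^b equally likely objects. A tree of votes can arrange this.

LEMMA 6 (DECODER). *Fix rational p ∈ (1/2, 1), b ≥ 1 and γ ∈ (0, 1/2), and let B = 2^b. There are a constant D > 0 and a tree of votes containing a selector σ, readers u₀, …, u_b, and finalists c₁, …, c_B, with the following properties.*

*Let R_j be the event that the bits 1[x_{u_k} > x_{u_0}], for k = 1, …, b, spell j−1, and that the finalists other than c_j have qualities increasing with their index. Whenever the tree is a connected component of W:*

*(a) (1−γ)D/n ≤ P(c_j is the maximum, and R_j) ≤ s(c_j) ≤ (1+γ)D/n for each j;*

*(b) every other object of the component has score at most γD/n.*

*Suppose also that p > p_Δ and that a trap with sufficiently large ℓ is attached at σ. If its formula is satisfiable, (a) and (b) still hold. If not, every object of the component has score at most γD/n.*

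PROOF. We add helper objects e₁, …, e_B. We choose a large integer K, then a small ζ, then a small window error η, and last a lower bound on ℓ. Put Λ = λ^K.

*Windows.* Divide (0.9, 0.95) into B consecutive slots. Slot j contains, from left to right:

1. the low window of e_j;
2. a window S_j of σ;
3. the low window of c_j;
4. the high window of e_j;
5. one window for each reader, with that of u_k above that of u₀ exactly when bit k of j−1 is 1.

Each finalist also has the high window [1−ζ, 1]. Its low window has length ζ/√Λ. The two windows of e_j have equal length. A reader's window in slot j has length proportional to Λ^(−j/B).

*Votes.* Each reader beats σ, σ beats each e_j, and e_j beats c_j. Each of these votes is repeated K times. With the trees of Lemma 3 attached, the comparison graph is a tree.

*The ideal model.* Suppose the window factors are exact indicators, and condition on x_σ ∈ S_i. The readers and the pairs (e_j, c_j) are then independent.

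A reader's window in slot j has weight proportional to Λ^(1[j≥i] − j/B). So the reader lies in slot i with probability 1 − O(Λ^(−1/B)). The weights for the pair (e_j, c_j) are proportional to the following.

| | low, low | low, high | high, low | high, high |
|---|---|---|---|---|
| j ≠ i | 1 | √Λ | Λ | √Λ |
| j = i | Λ | Λ^(3/2) | Λ | √Λ |

So with probability 1 − O(Λ^(−1/B)), finalist c_i is high, the other finalists are low, and R_i holds. Choose the lengths of the S_i to make i uniform.

Given that c_j is high, it is uniform on [1−ζ, 1] and independent of everything else. Put D = 1/(Bζ). Then the density of c_j at 1, with or without the restriction to R_j, is (1 ± O(Λ^(−1/B)))D. Fix K so that this relative error is below γ/2, and take ζ small enough that γD ≥ λ.

*The actual model.* These densities are ratios of integrals of bounded functions against the window factors, and the factor of c_j equals 1 at 1. They therefore converge to their ideal values as η → 0. Equation (2) gives (a).

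By (4), the selector, readers and helpers have score at most λ/n once η is small. So do anchors and leaves. This gives (b).

*With a trap.* The selector's factor φ becomes φΦ. By Lemma 4(a), its value at 1 is at most 2η and its integral stays bounded away from zero. So (4) and Lemma 4(d) give (b), whether or not the formula is satisfiable.

If the formula is satisfiable, φΦ is within 3η + 1/ℓ of the ideal indicator in L¹. Hence (a) persists.

If it is unsatisfiable, then x_σ > 0.6 has probability O(2^(−ℓ)), because the selector's other factors lie between positive constants independent of ℓ. Given x_σ ≤ 0.6, every ideal pair follows the first row of the table. So as η → 0, the conditional density of c_j at 1 tends, uniformly in x_σ, to a value that is O(Λ^(−1/2))D. We take K large enough that this is below γD/2. Given any other x_σ, the density is bounded independently of ℓ. Hence s(c_j) ≤ γD/n for large ℓ. □

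THEOREM 5 (HARDNESS OF NEXT VOTES). *Fix Δ ≥ 3, rational p ∈ (p_Δ, 1), b ≥ 1 and 1 ≤ r < (2p)^b. Unless NP = RP, no randomized polynomial-time algorithm finds, with probability at least 2/3, b votes whose value is at least 1/r times the optimum. This holds even for consistent matrices of load at most Δ.*

PROOF. Choose γ so that (1−γ)(2p)^b > r(1 + γ + Bγ). Take N = 4bℓ formulas, exactly one of them satisfiable. Let W consist of N disjoint decoders, each with the trap of one formula. Call the satisfiable component *good*.

Ask for the pairs {u_k, u₀} in the good component, and name c_j when the answers spell j−1. By Lemma 6(a), the optimum is at least

B p^b (1−γ)D/n = (1−γ)(2p)^b D/n.  (6)

Now let Q avoid the good component. Under the posterior, three things are independent: the order inside that component, the order outside it, and their interleaving. The answers depend on the ranking only through the second. Whether a given good object is the maximum depends only on the first and third. So the good objects contribute at most (1+γ)D/n to val(Q). All other objects have score at most γD/n, and contribute at most BγD/n.

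Thus any Q within a factor r of the optimum touches the good component. Run the supposed algorithm ℓ times, and keep the at most 2bℓ = N/2 formulas whose components it touches. The good one is missed with probability at most 3^(−ℓ). Lemma 5 applies. □

### 3.3 Heuristic Vote Selection

The Paired, Max, Greedy and Complete Tournament strategies of [10] compare only objects among the 2b with the highest scores. In the decoder, the useful comparisons are between readers, whose scores are negligible beside those of the finalists.

THEOREM 6 (COMPARING THE FAVORITES). *For every rational p ∈ (1/2, 1) and b ≥ 1, there is a tree of votes on which any b votes among the 2b objects of highest ML score fall short of the optimum by a factor of at least (2p)^b/(2b+2).*

PROOF. Use one decoder with no trap. Since 2b ≤ B, such a multiset Q involves only finalists. We bound val(Q) in units of D/n.

The finalists that appear in Q contribute at most 2b(1+γ). For a finalist c_j not in Q, the event R_j fixes the true order of every pair in Q, and this order does not depend on j. Let ν be the resulting law of the answers. By Lemma 6(a), the term for c_j and answers a is at most (1+γ)ν(a) + 2γ. So these finalists together contribute at most 1 + γ + 2Bγ. All other objects contribute at most Bγ.

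The total tends to 2b+1 as γ → 0. Comparing with (6) proves the theorem. □

## 4. RELATED WORK

The model and both problems come from [10]. Selecting the most probable winner goes back to Young [19]. Procaccia, Reddi and Shah [15] also prove it NP-hard by letting p approach 1. They show that a scoring rule is optimal when all pairs are compared equally often and p is exponentially close to 1/2. These results, and the #P-hardness results of [10], concern exact answers. We know of no earlier published accuracy threshold or tight approximation bound for either problem.

Braverman and Mossel [4] efficiently find the most likely ranking when all pairs are compared and the votes are drawn from the model. Our lower bounds do not address such random inputs.

The posterior of consistent votes is a positively biased distribution on permutations. Bhakta, Miracle, Randall and Streib [2] showed that adjacent transpositions can mix slowly for such distributions. This is the closest earlier sign we know that consistency need not help, although it concerns one Markov chain.

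The constant p_Δ is the Ising uniqueness threshold at edge weight √λ. Hardness beyond uniqueness is due to Sly and Sun [16] and, independently, to Galanis, Štefankovič and Vigoda [8]. Lemma 1 combines the telescoping recursions of Weitz [18], Gamarnik and Katz [9], and Nair and Tetali [14] with Birkhoff's contraction bound [3]. Li and Yang [13] also use Birkhoff contraction for multi-spin systems. Lemma 5 is a standard pruning argument, in the spirit of Cai and Hemachandra [5].

What we add are the window, trap and decoder constructions. They show that consistent comparisons attain the Birkhoff bound, and they amplify the Ising gap to the largest possible gaps for max discovery.

## 5. CONCLUSION

For votes of load at most Δ, the gap between ML and efficient algorithms can be made arbitrarily small below p_Δ. Above p_Δ, and short of perfect workers, essentially none of it can be closed in the worst case unless NP = RP. Restricting attention to evidence without contradictions does not change this.

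We have not settled the case p = p_Δ, or the exact constant in Theorem 3. Our algorithm for Next Votes also takes time exponential in b. Whether large budgets can be approximated well below the threshold remains open.
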